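\documentclass[reqno]{amsart}
\usepackage{amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\T}{\mathbb{T}^3}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}

\begin{document}

\title[Regularity in sparse velocity tracking]{Regularity of optimal states in sparse $L^q$ velocity tracking, $q>3$, for the periodic three-dimensional Navier--Stokes and viscous Camassa--Holm equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

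\begin{abstract}
We minimize an $L^q$ velocity tracking term plus a multiple of the total variation of a distributed measure control, over all distributional solutions of the periodic three-dimensional Navier--Stokes equations. There is no Tikhonov term and no control constraint. For every $q>3$, every positive sparsity parameter and bounded data of any size, we prove that each optimal state satisfies a subcritical Morrey form of Serrin's condition. Finiteness of the cost alone gives Serrin's condition only for $q\ge5$. The estimate also holds for the viscous Camassa--Holm equations with the momentum as tracked variable, uniformly in the filter width. We deduce an optimality system with a unique adjoint state, and the subsequential convergence of optimal solutions as the filter width tends to zero.
\end{abstract}

\maketitle

\section{Introduction}

Let $\T=\R^3/\mathbb{Z}^3$, $T>0$ and $Q=\T\times[0,T)$. Given $q>3$ and $\kappa>0$, we study the minimization of
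\[
J(v,u)=\iint_Q g(x,t,v(x,t))\,dxdt+\kappa\|u\|_{\cM}.
\]
The model integrand is $g=\frac1q|v-v_d|^q$ with a bounded target $v_d$. The control $u$ is any finite $\R^3$-valued measure on $Q$, and $\|u\|_{\cM}$ is its total variation with respect to the Euclidean norm. For a function $u$ this is the sparsity functional $\iint_Q|u|\,dxdt$. The pair $(v,u)$ has to solve
\begin{equation}\label{state}
\begin{cases}
\partial_tv-\nu\Delta v+(\curl v)\times y+\nabla p=f+u &\text{in }Q,\\
v=y-\alpha^2\Delta y,\qquad \dv v=0&\text{in }Q,\\
v(\cdot,0)=v_0&\text{in }\T
\end{cases}
\end{equation}
in the sense of distributions. Here $\nu>0$, $\alpha\ge0$, and $f$, $v_0$ are bounded. We call this problem $(\mathbf P)$.

For $\alpha=0$, \eqref{state} is the Navier--Stokes system. For $\alpha>0$ it is the viscous Camassa--Holm system, written for the momentum $v$, which is globally well posed for square integrable forces \cite{FHT}. Its optimal control is studied in \cite{VO}. Our starting point is the work of Giang \cite{Giang}, which treats the three sparsity functionals of \cite{CHW} for a fixed $\alpha>0$, with a Tikhonov term and box constraints, and allows $L^q$ tracking. Measure controls for the two-dimensional Navier--Stokes equations are analyzed in \cite{CK}.

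These analyses depend on the regularity of all admissible states, which is not available for $\alpha=0$. This difficulty has accompanied the control theory of three-dimensional flows from its beginning \cite{AT,Fursikov}. Minimizers are found among weak solutions, while optimality conditions are derived for strong ones, see for instance \cite{Liu}. The usual remedy is to put a Serrin norm, such as that of $L^8(0,T;L^4)$, into the cost \cite{Casas,CC}. Forces producing regular solutions are dense in weak norms, including $L^1(Q)$ \cite{SvW}, but density says nothing about a minimizer. Indeed, starting from the forced blow-up solution of OpenAI, it is shown in \cite{CCN} that smooth forces producing singularities are dense in $L^1(Q)$ as well.

We prove that in problem $(\mathbf P)$ regularity is a consequence of optimality. Theorem \ref{main} states that every optimal pair satisfies
\begin{equation}\label{intro1}
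\iint_{Q_r}|\bar v|^q\,dxdt+|\bar u|(Q_r)\le C_\beta\, r^\beta\qquad\text{for all }\beta<2,
\end{equation}
on all parabolic cylinders of radius $r\le1$, with a constant independent of $\alpha$. The local Reynolds number therefore decays like a power at every point:
\begin{equation}\label{intro2}
r\Big(r^{-5}\iint_{Q_r}|\bar v|^q\,dxdt\Big)^{1/q}\le C_\sigma\, r^\sigma\qquad\text{for all }\sigma<1-\frac3q .
\end{equation}
This is the subcritical Morrey form of Serrin's condition, see \cite{OLeary,LR}. The data need not be small or differentiable. The cost contains no derivative of the velocity, and for $q\le10/3$ it is finite on every Leray--Hopf solution. We know of no published regularity theorem for optimal states under such a cost. It follows that an optimal state cannot blow up while the control is switched off, and that the adjoint equation is uniquely solvable.

The exponent $3$ comes from scaling. A Navier--Stokes structure of size $r$ contributes $r^{5-q}$ to the tracking term, while a force of the same scale has mass $r^2$. The obstacle to using this is the pressure: cutting off a divergence-free field costs a fixed multiple of the local mass of the control, which is too much to yield \eqref{intro1}. Instead we pull back both $v$ and $u$ as one-forms, an operation that preserves gradients. A second variation shows that at small scales the tracking term is negligible. A first variation then shows that the planes orthogonal to $u$ form an almost stationary two-dimensional varifold, and the monotonicity argument for minimal surfaces \cite{Allard} produces the exponent $2$. The device of adding two opposite domain variations is taken from \cite{SV,CL}.

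The proof uses the periodic setting, the Euclidean norm, and controls that may act everywhere. It does not cover a Tikhonov term, box constraints, or the other two sparsity functionals of \cite{Giang}. We do not claim that optimal states are bounded where the control acts, nor that regularity fails for $q\le3$.

Section 2 collects notation and a gradient estimate, and Section 3 proves existence. The regularity theorem occupies Section 4. Optimality conditions are derived in Section 5, and Section 6 concerns stability with respect to $\alpha$ and $\kappa$.

\section{Preliminaries}

\subsection{Function spaces and inequalities for the nonlinear term}
Functions and measures on $Q$ are extended by zero. We write $\|\cdot\|_s$ for the norm of $L^s(Q)$, $s'$ for the conjugate exponent, and $|x|$ for the distance from $x$ to $0$ in $\T$. With $Q_r=B_r(x_0)\times(t_0-r^2,t_0+r^2)$, put
\[
\|h\|_{s,r}=\sup_{x_0,t_0}\|h\|_{L^s(Q_r)},\qquad \|u\|_{1,r}=\sup_{x_0,t_0}|u|(Q_r)
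\]
for a function $h$ and a measure $u$. These norms are translation invariant. Hence convolution with a finite measure is bounded for them.

Let $\Pi=\nabla\Delta^{-1}\dv$, $P=I-\Pi$ and $L=\partial_t-\nu\Delta$. For distributions on $\T\times(-\infty,T)$, the notation $F\simeq F'$ means that $F-F'$ is a spatial gradient, that is, $PF=PF'$. If $F$ vanishes for $t<0$, then $\cS F$ is the solution of $Lz=PF$ that vanishes for $t<0$. We use the following classical facts, see \cite{BCD,LR} for their versions on $\R^3$, from which the periodic ones follow.
\begin{enumerate}
\item[(F1)] $\Pi$ is bounded on $L^s(\T)$ for $1<s<\infty$. Away from the origin its kernel is bounded by $C|x|^{-3}$.
\item[(F2)] Let $\Delta_j$, $j\ge0$, be the Littlewood--Paley projections on the nonzero spatial frequencies. The kernel of $\Delta_jPe^{\nu t\Delta}$ has $L^1(\T)$ norm at most $Ce^{-c\nu4^jt}$.
\item[(F3)] The operators $\partial_t\cS$, $\nabla^2\cS$ and $\nabla\cS\dv$ are bounded on $L^s(Q)$ for $1<s<\infty$.
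\item[(F4)] The kernel of $\cS\dv$ is bounded by $C(|x|+\sqrt t)^{-4}$ for $0<t<T$.
\end{enumerate}

Let $G=(I-\alpha^2\Delta)^{-1}$ and define
\[
\Theta_{ij}(v,w)=v_i(Gw)_j-\alpha^2\,\partial_iGv\cdot\partial_jGw,\qquad \cB_i(v,w)=\sum_j\partial_j\Theta_{ij}(v,w).
\]
For smooth divergence-free $v$, the product rule gives $(\curl v)\times Gv\simeq\cB(v,v)$. The operators $G$ and $\alpha\partial_iG$ are convolutions with measures of total variation at most $2$. Thus each entry of $\Theta(v,w)$ is a sum of products of such convolutions of $v$ and $w$, and
\begin{equation}\label{bil}
\|\cB(v,w)\|_{1,r}\le C\big(\|v\|_{3,r}\|\nabla w\|_{3/2,r}+\|\nabla v\|_{3/2,r}\|w\|_{3,r}\big)
\end{equation}
with an absolute constant. The same holds with the norms on $Q$.

\subsection{Weak solutions with measure controls}

\begin{definition}
A pair $(v,u)$ is \emph{admissible} if $v\in L^q(Q)$ is divergence free, $u$ is a finite measure on $Q$, and
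\begin{equation}\label{weak}
Lv+\cB(v,v)\simeq u+f+v_0\otimes\delta_{t=0}.
\end{equation}
An admissible pair $(\bar v,\bar u)$ is a \emph{global solution} of $(\mathbf P)$ if it minimizes $J$ among all admissible pairs. It is a \emph{local solution} if it does so among those with $v$ in some $L^q(Q)$-neighborhood of $\bar v$.
\end{definition}

The next lemma shows that for $q>3$ the nonlinear term is integrable.

\begin{lemma}\label{grad}
Let $z\in L^q(Q)$ be divergence free and let $F$ be a finite measure on $Q$.
\begin{enumerate}
\item[(i)] If $Lz\simeq F$ and $\|z\|_{q,r}\le Ar^{5/q}$, then $\|\nabla z\|_{3/2,r}^2\le CAr^{5/3}\|F\|_{1,r}$.
\item[(ii)] If $Lz\simeq F+\dv H$ with $H\in L^{q/2}(Q)$, then $\|\nabla z\|_{3/2}$ is bounded in terms of $\|z\|_q$, $\|F\|_{\cM}$ and $\|H\|_{q/2}$.
\end{enumerate}
In particular, $\nabla v\in L^{3/2}(Q)$ and $\cB(v,v)\in L^1(Q)$ for every admissible pair.
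\end{lemma}

\begin{proof}
Define $\vartheta$ and $\vartheta_1$ by
\[
\frac23=\vartheta+\frac{1-\vartheta}{q}=\vartheta_1+\frac{2(1-\vartheta_1)}q .
\]
Since $q>3$, we have $\vartheta>1/2$ and $\vartheta_1>0$.

(i) By (F2) and H\"older's inequality,
\[
\|\Delta_jz\|_{1,r}\le C\min\{4^{-j}\|F\|_{1,r},\,Ar^5\},\qquad \|\Delta_jz\|_{q,r}\le CAr^{5/q}.
\]
We interpolate, apply Bernstein's inequality, and sum two geometric series:
\begin{align*}
\|\nabla z\|_{3/2,r}&\le C(Ar^{5/q})^{1-\vartheta}\sum_j2^j\min\{4^{-j}\|F\|_{1,r},\,Ar^5\}^{\vartheta}\\
&\le C(Ar^{5/q})^{1-\vartheta}(Ar^5)^{\vartheta-1/2}\|F\|_{1,r}^{1/2}=CA^{1/2}r^{5/6}\|F\|_{1,r}^{1/2}.
\end{align*}

(ii) Write $z=z^1+z^2$ with $z^1=\cS F$ and $z^2=\cS\dv H$. By (F3), $\nabla z^2\in L^{q/2}(Q)$, so $\|\Delta_jz^2\|_{q/2}\le C2^{-j}$. By (F2), $\|\Delta_jz^1\|_1\le C4^{-j}$. Moreover,
\[
|\Delta_jz^1|\le\min\{|\Delta_jz^1|,|\Delta_jz|\}+\min\{|\Delta_jz^1|,|\Delta_jz^2|\}.
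\]
Interpolating each term gives $\|\Delta_jz^1\|_{3/2}\le C(2^{-2j\vartheta}+2^{-j(1+\vartheta_1)})$. This is summable after multiplication by $2^j$.
\end{proof}

\subsection{Assumptions on the data and the objective functional}
The following assumptions are in force throughout.
\begin{enumerate}
\item[(\textbf{A1})] $q>3$, $\nu>0$, $\kappa>0$, $\alpha\ge0$, $f\in L^\infty(Q)$, $v_0\in L^\infty(\T)$ and $\dv v_0=0$.
\item[(\textbf{A2})] $g:Q\times\R^3\to[0,\infty)$ is measurable and of class $C^1$ in its last variable $\xi$. For some constant $C_g$,
\[
g(x,t,0)\le C_g,\qquad\big|\nabla_\xi g(x,t,\xi)-|\xi|^{q-2}\xi\big|\le C_g(1+|\xi|)^{q-2}.
\]
\end{enumerate}
They imply $\frac1{2q}|\xi|^q-C\le g\le C(1+|\xi|^q)$.

\begin{example}
For $v_d\in L^\infty(Q)$ and $c\ge0$, the function $g=\frac1q|\xi-v_d|^q+\frac c2|\xi-v_d|^2$ satisfies (\textbf{A2}). Since $J$ may be multiplied by a constant, this includes quadratic tracking plus an arbitrarily small positive multiple of $\|v-v_d\|_q^q$.
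\end{example}

\section{Existence of optimal solutions}

\begin{theorem}\label{exist}
Problem $(\mathbf P)$ has a global solution. For all global solutions, $\|\bar v\|_q+\|\bar u\|_{\cM}$ is bounded independently of $\alpha$, and locally uniformly in $\kappa>0$.
\end{theorem}

\begin{proof}
The pair $(0,-f-v_0\otimes\delta_{t=0})$ is admissible, which gives the bound. Let $(v_n,u_n)$ be a minimizing sequence. By Lemma \ref{grad}(ii), $\nabla v_n$ is bounded in $L^{3/2}(Q)$. By \eqref{weak}, each spatial Fourier coefficient of $v_n$ is bounded in $BV(0,T)$. Hence a subsequence converges to some $\bar v$ almost everywhere and in $L^1(Q)$, and so in $L^s(Q)$ for all $s<q$. We may assume that $u_n\to\bar u$ weakly-$*$. Then $\Theta(v_n,v_n)\to\Theta(\bar v,\bar v)$ in $L^1(Q)$, so $(\bar v,\bar u)$ is admissible. It is optimal by Fatou's lemma and the lower semicontinuity of the total variation.
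\end{proof}

\section{Regularity of optimal solutions}

\begin{theorem}\label{main}
Assume {\rm(\textbf{A1})} and {\rm(\textbf{A2})}, and let $(\bar v,\bar u)$ be a local solution of $(\mathbf P)$. For every $\beta\in(0,2)$ there is a constant $C$ such that
\begin{equation}\label{morrey}
\|\bar v\|_{q,r}^q+\|\bar u\|_{1,r}\le Cr^\beta\qquad\text{for all }0<r\le1 .
\end{equation}
For global solutions, $C$ depends only on $q$, $\beta$, $\nu$, $T$, $C_g$, $\|f\|_\infty$, $\|v_0\|_{L^\infty}$ and positive upper and lower bounds for $\kappa$. In particular it does not depend on $\alpha$.
\end{theorem}

The proof needs four lemmas. We fix $\beta$ and write $(v,u)$ for the local solution. Define
\[
a(r)=\|v\|_{q,r}^q,\qquad m(r)=\|u\|_{1,r},\qquad N(r)=\max\Big\{1,\ \sup_{R\ge r}\frac{a(R)+m(R)}{R^\beta}\Big\}.
\]
The function $N$ is finite and nonincreasing, and we must show that it is bounded. For $r\le1/20$ put
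\[
M=M(r)=r^\beta N(r),\qquad A=(M/r^5)^{1/q},\qquad D=(MAr^{5/3})^{1/2}.
\]
Constants $C$ depend only on the quantities listed in the theorem. Further dependence is shown by a subscript. The symbol $o(M)$ denotes a quantity whose ratio to $M(r)$ tends to zero as $r\to0$, uniformly in the center of the cylinder. The rate may depend on the auxiliary parameters $K$, $\delta$, $X$, $\theta$ below, which are kept fixed as $r\to0$.

We write \eqref{weak} as
\[
Lv\simeq F=u+F_0,\qquad F_0=f+v_0\otimes\delta_{t=0}-\cB(v,v).
\]
The first lemma shows that $F_0$ is of lower order.

\begin{lemma}\label{low}
Let $\epsilon=\frac12\min\{1-3/q,\,3/q\}$. Then $\|v\|_{s,r}\le CAr^{5/s}$ for $1\le s\le q$, and
\begin{gather}
\|\nabla v\|_{3/2,r}+r^{-1}\|v\|_{3/2,r}\le CD,\label{low1}\\
\|F_0\|_{1,r}+r^{-1}\|\nabla v\|_{1,r}+Ar^3+Ar^{5/3}D+A^{q-1}r^5\le Cr^\epsilon M.\label{low2}
\end{gather}
\end{lemma}

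\begin{proof}
The first bound is H\"older's inequality. Since $M\ge r^2$, we have $A\ge r^{-3/q}$. As $M=A^qr^5$, it follows that
\begin{equation}\label{small}
\max\{r^3,\ Ar^3,\ A^3r^5,\ A^{q-1}r^5\}\le r^{2\epsilon}M .
\end{equation}
By Lemma \ref{grad}, $F$ is a finite measure. Part (i) of that lemma and \eqref{bil} give
\[
\|\cB(v,v)\|_{1,r}\le C\big(A^3r^5\|F\|_{1,r}\big)^{1/2}\le Cr^\epsilon\big(M\|F\|_{1,r}\big)^{1/2}.
\]
Also $\|F\|_{1,r}\le M+Cr^3+\|\cB(v,v)\|_{1,r}$. Therefore $\|F\|_{1,r}\le CM$. This yields the bounds for $F_0$ and for $\|\nabla v\|_{3/2,r}$. The remaining bounds follow from \eqref{small}, because
\[
(Ar^{7/3})^2=\frac{Ar^3}{M}D^2,\qquad (r^{2/3}D)^2=MAr^3,\qquad (Ar^{5/3}D)^2=MA^3r^5,
\]
while $r^{-1}\|v\|_{3/2,r}\le CAr^{7/3}$ and $r^{-1}\|\nabla v\|_{1,r}\le Cr^{2/3}D$.
\end{proof}

Fix a cylinder, which we may center at $(0,t_0)$. Let $I=(t_0-r^2,t_0+r^2)$ and $\Sigma=Q\cap(\T\times I)$. Choose $\eta\in C_c^\infty(I;[0,1])$ with $\eta=1$ for $|t-t_0|\le r^2/4$ and $|\eta'|\le Cr^{-2}$. Set
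\[
E(w,k)=\frac1q\iint_\Sigma\eta|w|^q+\kappa\int_\Sigma\eta\,d|k|,\qquad V(w)=|w|^{q/2}.
\]

Our competitors are not compactly supported, so we record two bounds for their tails. Let
\[
[h]_s=r^{-3}\int_{\T}\|h\|_{L^s(B_r(x)\times I)}\,dx,\qquad \omega(x)=(1+|x|/r)^{-2}.
\]
The norm $[\cdot]_s$ is invariant under spatial translations, and
\begin{equation}\label{hold}
\iint_\Sigma|h_1||h_2|\le C\|h_1\|_{s',r}[h_2]_s .
\end{equation}
Let $\zeta$ be a field on $\Sigma$ that vanishes for $|x|\ge3r$. By (F1),
$|\Pi\zeta(x,t)|\le C|x|^{-3}\|\zeta(t)\|_{L^1}$ for $|x|\ge6r$. Using the $L^s$ bound for $\Pi$ near the origin, we get for $1<s<\infty$
\begin{equation}\label{tail}
[P\zeta]_s\le C_s|\log r|\,\|\zeta\|_{L^s(\Sigma)},\qquad \iint_\Sigma\omega^{1-q}|\Pi\zeta|^q\le C\|\zeta\|_{L^q(\Sigma)}^q .
\end{equation}

The next lemma says that $(v,u)$ almost minimizes $E$ under the linear Stokes constraint.

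\begin{lemma}\label{comp}
Let $\zeta$ vanish for $|x|\ge3r$ and for $t<0$, and suppose that
\[
\|\zeta\|_{L^q(\Sigma)}\le Ka(r)^{1/q},\qquad\|\nabla\zeta\|_{L^{3/2}(\Sigma)}\le KD .
\]
Assume that $L\zeta\simeq k-u+e$ for $t\in I\cap(-\infty,T)$, where $k$ and $e$ are finite measures on $\Sigma$. Then $w=v+P\zeta$ satisfies
\[
\frac1{2q}\iint_\Sigma\eta\,\big(V(w)-V(v)\big)^2\le E(w,k)-E(v,u)+\kappa|e|(\Sigma)+o(M).
\]
\end{lemma}

\begin{proof}
Let $z=\frac12\eta P\zeta$ and $\tilde v=v+z$. This state is admissible with the control
\[
\tilde u=\Big(1-\frac\eta2\Big)u+\frac\eta2(k+e)+\frac{\eta'}2\zeta+\cB(v,z)+\cB(z,\tilde v).
\]
Since $\|z\|_q\le CKa(r)^{1/q}\to0$, we have $J(v,u)\le J(\tilde v,\tilde u)$ for small $r$. For a global solution no restriction on $r$ arises here.

We first bound the error terms. By \eqref{low2}, $\|\eta'\zeta\|_1\le C_KAr^3=o(M)$. The convolutions occurring in $\Theta$ are bounded for both norms in \eqref{hold}. Hence \eqref{hold}, \eqref{tail} and Lemma \ref{low} give
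\[
\|\cB(v,z)\|_1+\|\cB(z,\tilde v)\|_1\le C_K|\log r|\,Ar^{5/3}D=o(M).
\]
In the same way, $g_0=g-\frac1q|\xi|^q$ satisfies
\[
\iint_Q|g_0(\tilde v)-g_0(v)|\le C\iint_\Sigma(1+|v|+|z|)^{q-2}|z|\le C_K|\log r|\,A^{q-1}r^5=o(M).
\]

For the main terms, the convexity of $V$ gives
\[
\Big|\frac{v+w}2\Big|^q\le\Big(\frac{V(v)+V(w)}2\Big)^2=\frac{|v|^q+|w|^q}2-\frac14\big(V(w)-V(v)\big)^2 .
\]
Since $\tilde v=(1-\eta)v+\eta\frac{v+w}2$, we conclude that
\[
0\le\frac12\big(E(w,k)-E(v,u)\big)-\frac1{4q}\iint_\Sigma\eta\big(V(w)-V(v)\big)^2+\frac\kappa2|e|(\Sigma)+o(M).\qedhere
\]
\end{proof}

Domain variations do not commute with the Laplacian. We therefore smooth the solution in space first, in a way that does not involve the pressure.

Fix $\delta\in(0,1)$. Let $\rho\ge0$ be a standard radial mollifier supported in $B_{\delta r}$. By Newton's theorem, the decaying solution $\psi$ of $\Delta\psi=\rho-\delta_{x=0}$ in $\R^3$ vanishes outside $B_{\delta r}$, and $|\nabla\psi|\le(4\pi|x|^2)^{-1}$. Thus $\|\nabla\psi\|_{L^1}\le\delta r$. Choose $\chi\in C_c^\infty(B_{3r};[0,1])$ with $\chi=1$ on $B_{2r}$ and $|\nabla^j\chi|\le Cr^{-j}$ for $j\le3$. With convolution in space only, define
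\[
Wh=\curl\big(\chi\curl(\psi*h)\big),\qquad v^\delta=v-Wv,\qquad u^\delta=(1-\chi)u+\chi\,\rho*u .
\]
The mass lost in the mollification is
\[
\mathfrak d=\int_\Sigma\eta\chi\,d\big(\rho*|u|-|\rho*u|\big)\ge0 .
\]

\begin{lemma}\label{smooth}
The field $v^\delta$ is divergence free and equals $\rho*v$ on $B_{2r}$. Moreover,
\begin{gather}
\|v^\delta-v\|_{L^q(\Sigma)}\le Ca(r)^{1/q},\qquad\|\nabla(v^\delta-v)\|_{L^{3/2}(\Sigma)}\le CD,\label{sm1}\\
L(v^\delta-v)\simeq u^\delta-u+e_0\quad\text{with}\quad|e_0|(\Sigma)\le C\delta M+o(M),\label{sm2}\\
E(v^\delta,u^\delta)-E(v,u)\le C\delta M-\kappa\,\mathfrak d .\label{sm3}
\end{gather}
\end{lemma}

\begin{proof}
Put $W_0h=\chi(h-\rho*h)+\nabla\chi\times\curl(\psi*h)$. From $\curl\curl=\nabla\dv-\Delta$ we get
\[
Wh=W_0h+\chi\nabla\dv(\psi*h)\simeq W_0h-\dv(\psi*h)\nabla\chi .
\]
In particular $W=W_0$ on divergence-free fields. This proves the first assertion and, by \eqref{low1}, also \eqref{sm1}.

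Since $W$ annihilates gradients, $LWv=WF-\nu(\Delta W_0-W_0\Delta)v$. The commutator has $L^1(\Sigma)$ norm at most
\[
C\big(r^{-1}\|\nabla v\|_{1,r}+r^{-2}\|v\|_{1,r}\big)=o(M).
\]
Modulo gradients, $WF$ equals $\chi(F-\rho*F)$ plus two terms containing $\nabla\chi$. The mass of these terms is at most $C\delta\|F\|_{1,r}\le C\delta M$. Replacing $F$ by $u$ in $\chi(F-\rho*F)$ costs $o(M)$ by \eqref{low2}. This proves \eqref{sm2}.

Finally,
\[
|(1-\chi)v+\chi\rho*v|^q\le(1-\chi)|v|^q+\chi\rho*|v|^q,\qquad|u^\delta|\le(1-\chi)|u|+\chi|\rho*u| .
\]
The remaining part of $v^\delta$ is supported in $B_{3r}$ and has $L^q(\Sigma)$ norm at most $C\delta a(r)^{1/q}$. The function $\rho*\chi-\chi$ is supported in $B_{4r}$ and bounded by $C\delta$. Integration against $\eta$ gives \eqref{sm3}.
\end{proof}

Now let $X\in C_c^\infty(B_1;\R^3)$ be a vector field on the unit ball of $\R^3$. Put $X_r(x)=rX(x/r)$ and $\Phi=\mathrm{id}+\tau X_r$. For small $|\tau|$, independently of $r$, this is a diffeomorphism of $\T$ which is the identity outside $B_r$. The pull-back
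\[
\Phi^*h=(\nabla\Phi)^{\mathsf T}\,h\circ\Phi
\]
extends to distributions, commutes with $\partial_t$, and satisfies $\Phi^*\nabla p=\nabla(p\circ\Phi)$. Define
\[
w_\tau=P\Phi^*v^\delta,\qquad \mathsf j=\det\nabla(\Phi^{-1}),\qquad\hat w_\tau=\mathsf j^{1/q}\,w_\tau\circ\Phi^{-1},\qquad n=\frac{du^\delta}{d|u^\delta|}.
\]

\begin{lemma}\label{inner}
There is $\tau_X>0$ such that, uniformly for $|\tau|\le\tau_X$,
\begin{gather}
\frac1{2q}\iint_\Sigma\eta\big(V(w_\tau)-V(v)\big)^2+\kappa\,\mathfrak d\le\tau(\ell_1-\kappa\ell_2)+(C_X\tau^2+C\delta)M+o(M),\label{master}\\
\iint_\Sigma\big(V(\hat w_\tau)-V(v^\delta)\big)^2\le C_X\tau^2M.\label{close}
\end{gather}
The numbers $\ell_1$, $\ell_2$ do not depend on $\tau$, and
\[
|\ell_1|\le C_Xa(r)^{1/q}M^{1-1/q},\qquad \ell_2=\int_\Sigma\eta\,\big(\dv X_r-n\cdot(\nabla X_r)n\big)\,d|u^\delta| .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1:} \emph{The equation.} We have $w_\tau=v+P\zeta$ with
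\[
\zeta=(v^\delta-v)+(\Phi^*-I)(\rho*v).
\]
By \eqref{low1} and \eqref{sm1}, $\zeta$ satisfies the bounds of Lemma \ref{comp} with $K=C_X$. Moreover $\partial_t(\rho*v)\simeq\rho*u+\rho*F_0+\nu\Delta\rho*v$, and $\Phi^*$ preserves gradients. Together with \eqref{sm2} this gives $L\zeta\simeq\Phi^*u^\delta-u+e$, where
\[
e=e_0+(\Phi^*-I)(\rho*F_0+\nu\Delta\rho*v)-\nu\Delta(\Phi^*-I)(\rho*v).
\]
Putting the derivatives on $\rho$ and $\Phi$, we find
\[
|e-e_0|(\Sigma)\le C_{X,\delta}\big(\|F_0\|_{1,r}+r^{-2}\|v\|_{1,r}\big)=o(M).
\]
By Lemma \ref{comp} and \eqref{sm3}, inequality \eqref{master} will follow from
\begin{equation}\label{expand}
\big|E(w_\tau,\Phi^*u^\delta)-E(v^\delta,u^\delta)-\tau(\ell_1-\kappa\ell_2)\big|\le C_X\tau^2M .
\end{equation}

\textbf{Step 2:} \emph{The control term.} Let $\Gamma=(\nabla\Phi)^{\mathsf T}\circ\Phi^{-1}$. Outside $B_r$ we have $\Gamma=I$ and $\mathsf j=1$. On $B_r$, uniformly in $r$,
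\[
\Gamma=I+\tau(\nabla X_r)^{\mathsf T}+O(\tau^2),\qquad\mathsf j=1-\tau\dv X_r+O(\tau^2).
\]
A change of variables and the smoothness of the Euclidean norm near the unit sphere yield
\[
\int_\Sigma\eta\,d|\Phi^*u^\delta|=\int_\Sigma\eta\,\mathsf j\,|\Gamma n|\,d|u^\delta|=\int_\Sigma\eta\,d|u^\delta|-\tau\ell_2+O(\tau^2M).
\]

\textbf{Step 3:} \emph{The tracking term.} Since $w_\tau-\Phi^*v^\delta$ is a gradient, we can write $w_\tau=\Phi^*\xi$ with $\xi=v^\delta-\nabla\phi\in L^q(\Sigma)$. In the new variables, $\dv w_\tau=0$ reads $\dv(\mathsf j\,\Gamma^{\mathsf T}\Gamma\xi)=0$. With $Z=\mathsf j\,\Gamma^{\mathsf T}\Gamma-I$, this means
\begin{equation}\label{fix}
\xi=v^\delta-\Pi(Z\xi).
\end{equation}
The matrices $Z=\tau Z_1+O(\tau^2)$ and $\mathsf j^{1/q}\Gamma-I=\tau\Gamma_1+O(\tau^2)$ are supported in $B_r$. For small $|\tau|$, (F1) and \eqref{fix} show that the $L^q$ norm of $\xi$ on $B_r\times I$ is at most $Ca(r)^{1/q}$. Substituting \eqref{fix} into itself, we obtain
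\[
\hat w_\tau=\mathsf j^{1/q}\Gamma\xi=v^\delta+\tau z_1+\tau^2z_2,\qquad z_1=\Gamma_1v^\delta-\Pi(Z_1v^\delta).
\]
Here $z_2$ depends on $\tau$. Each $z_i$ has the form $h_1+\Pi h_2$, where $h_1$, $h_2$ are supported in $B_r$ and have $L^q(\Sigma)$ norms at most $C_Xa(r)^{1/q}$. By \eqref{tail}, the definition of $M$ and $\beta<2$,
\[
\iint_\Sigma\omega^{1-q}|z_i|^q\le C_Xa(r),\qquad\iint_\Sigma\omega|v^\delta|^q\le C\sum_{l\ge0}4^{-l}a(2^lr)\le CM .
\]
For $1\le s\le q$ we have $\omega^{1-s}\ge1$, so H\"older's inequality gives
\begin{equation}\label{wh}
\iint_\Sigma|v^\delta|^{q-s}|z_i|^s\le C_Xa(r)^{s/q}M^{1-s/q}\le C_XM .
\end{equation}
For $b,c\in\R^3$, Taylor's formula gives
\[
\big||b+c|^q-|b|^q-q|b|^{q-2}b\cdot c\big|+\big(V(b+c)-V(b)\big)^2\le C\big(|b|^{q-2}|c|^2+|c|^q\big).
\]
Take $b=v^\delta$ and $c=\tau z_1+\tau^2z_2$, and use \eqref{wh} with $s=1,2,q$. This proves \eqref{close}. Since $\iint_\Sigma\eta|w_\tau|^q=\iint_\Sigma\eta|\hat w_\tau|^q$, it also proves \eqref{expand} and the bound for
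$\ell_1=\iint_\Sigma\eta|v^\delta|^{q-2}v^\delta\cdot z_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix a smooth nonincreasing function $\chi_0$ on $[0,\infty)$ which equals $1$ on $[0,1/2]$ and $0$ on $[3/4,\infty)$. The case $\tau=0$ of \eqref{master} reads
\begin{equation}\label{zero}
\iint_\Sigma\eta\big(V(v^\delta)-V(v)\big)^2+\mathfrak d\le C\delta M+o(M).
\end{equation}

\textbf{Step 1:} \emph{We show that $a(r)=o(M)$.} Take $X(x)=\chi_0(|x|)\mathbf e$ with a unit vector $\mathbf e$. The constants in Lemma \ref{inner} do not depend on $\mathbf e$, and we put $\tau_0=\min\{\tau_X,1/8\}$. When we add \eqref{master} for $\tau$ and for $-\tau$, the linear terms cancel. Thus
\[
\iint_\Sigma\eta\big(V(w_\tau)-V(v)\big)^2\le C(\tau^2+\delta)M+o(M).
\]
For $|x|<r/4$ and $|\tau|\le\tau_0$ we have $w_\tau(x,t)=\hat w_\tau(x+h,t)$ with $h=\tau r\mathbf e$. Combining this with \eqref{close} and \eqref{zero}, we see that $U=V(v)$ satisfies
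\[
\iint_{B_{r/4}\times I}\eta\,\big(U(x+h,t)-U(x,t)\big)^2\le C\Big(\frac{|h|^2}{r^2}+\delta\Big)M+o(M)
\]
uniformly for $|h|\le\tau_0r$. The left-hand side does not involve $\delta$, so the term $C\delta M$ can be absorbed in $o(M)$.

For $s\le\tau_0/2$, let $U_s(t)$ be the mean of $U(\cdot,t)$ on $B_{sr}$, and let $Y(s)^2=\iint_{B_{sr}\times I}\eta U^2$. Averaging the last estimate over $|h|\le2sr$ gives
\[
\iint_{B_{sr}\times I}\eta\,(U-U_s)^2\le Cs^2M+o(M).
\]
By the triangle inequality,
\[
Y(s/2)\le2^{-3/2}Y(s)+\big(Cs^2M+o(M)\big)^{1/2}.
\]
Since $2^{-3/2}<1/2$ and $Y^2\le M$, iteration yields $Y(\theta)^2\le C\theta^2M+o(M)$ for $\theta\le\tau_0/2$. The center of the cylinder was arbitrary, so
\[
a(\theta r)\le C\theta^2M(r)+o(M(r)).
\]
Because $M(r)\le\theta^{-\beta}M(\theta r)$, we get $\limsup_{r\to0}a(r)/M(r)\le C\theta^{2-\beta}$. Now let $\theta\to0$.

\textbf{Step 2:} \emph{We show that, for $0<\theta\le1/4$,}
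\begin{equation}\label{mass}
m(\theta r)\le C\theta^2M+o(M)
\end{equation}
\emph{with $C$ independent of $\theta$.} Take $X(x)=\varphi(|x|)x$ with $\varphi(s)=\chi_0(s)/(\theta^2+s^2)$. Since $\varphi'\le0$, for any unit vector $n$ and $s=|x|$ we have
\begin{align*}
\dv X-n\cdot(\nabla X)n&=2\varphi+s\varphi'\big(1-(n\cdot x/s)^2\big)\ge2\varphi+s\varphi'\\
&=\frac{2\theta^2\chi_0}{(\theta^2+s^2)^2}+\frac{s\chi_0'}{\theta^2+s^2}\ge\frac{2}{25\,\theta^2}\mathbf 1_{\{s\le2\theta\}}-C\,\mathbf 1_{\{s<1\}} .
\end{align*}
Consequently
\[
\int_{B_{2\theta r}\times I}\eta\,d|\rho*u|\le C\theta^2M+\tfrac{25}2\theta^2\ell_2 .
\]
By Step 1, $\ell_1=o(M)$. For $\delta\le\min\{\theta,\tau_X^2\}$, apply \eqref{master} with $\tau=\sqrt\delta$. Its left-hand side is nonnegative, so $\ell_2\le C_\theta\sqrt\delta\,M+o(M)$. Using \eqref{zero} to bound $\mathfrak d$, we obtain
\begin{align*}
|u|(Q_{\theta r})&\le\int_{B_{2\theta r}\times I}\eta\,d(\rho*|u|)\le\int_{B_{2\theta r}\times I}\eta\,d|\rho*u|+\mathfrak d\\
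&\le\big(C\theta^2+C_\theta\sqrt\delta\big)M+o(M).
\end{align*}
As $\delta$ and the center are arbitrary, \eqref{mass} follows.

\textbf{Step 3:} \emph{Conclusion.} Fix $\theta$ so small that $C\theta^2\le\frac12\theta^\beta$ in \eqref{mass}. By Steps 1 and 2 there is $r_0>0$ such that
\[
(\theta r)^{-\beta}\big(a(\theta r)+m(\theta r)\big)\le N(r)\qquad\text{for all }r\le r_0 .
\]
By induction on $l\ge1$, it follows that $N\le N(\theta r_0)$ on $[\theta^lr_0,\infty)$. Hence, for all $r>0$,
\[
N(r)\le1+(\theta r_0)^{-\beta}\big(\|v\|_q^q+\|u\|_{\cM}\big).
\]
This is \eqref{morrey}. Every error term in Lemmas \ref{comp}--\ref{inner} is at most $r^\epsilon|\log r|M$ times a constant that depends only on the auxiliary parameters and the quantities listed in the theorem. For global solutions $r_0$ therefore depends only on the latter. Theorem \ref{exist} completes the proof.
\end{proof}

\begin{remark}
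By \eqref{morrey}, an optimal control gives no mass to sets of parabolic Hausdorff dimension less than two. Thus it contains no instantaneous impulse on a point or a smooth curve.
\end{remark}

\section{First-order necessary optimality conditions}

Let $\cR$ be the class of fields $v\in L^q(Q)$ such that $r^{1-5/q}\|v\|_{q,r}\le Cr^\sigma$ for some $C,\sigma>0$ and all $r\le1$. It contains $L^q(Q)\cap L^s(Q)$ for every $s>5$. Choosing $\beta>5-q$ in Theorem \ref{main} shows that all locally optimal states belong to $\cR$, and gives \eqref{intro2}. The following lemma is a variant of the potential estimates in \cite{OLeary,LR}.

\begin{lemma}\label{lin}
Let $v,w\in\cR$ and $\cK z=\cS\big(\cB(v,z)+\cB(z,w)\big)$. For $q\le s\le\infty$, the operator $\cK$ is bounded on $L^s(Q)$ and $I+\cK$ is invertible.
\end{lemma}

\begin{proof}
We use the equivalent norm $\|e^{-\Lambda t}z\|_s$ with $\Lambda>0$. By (F4) and the form of $\Theta$, it suffices to estimate the sum over dyadic $r\le C$ of the operators
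\[
\cK_rz(x,t)=r^{-4}\int_{t-r^2}^t\int_{B_r(x)}|h||z|,\qquad h\in\cR .
\]
By H\"older's inequality,
\[
e^{-\Lambda t}\cK_rz(x,t)\le Cr^\sigma\Big(r^{-5}\int_{t-r^2}^t\int_{B_r(x)}e^{-q'\Lambda(t-t')}\,|e^{-\Lambda t'}z|^{q'}\,dx'dt'\Big)^{1/q'}.
\]
Young's inequality in $L^{s/q'}$ bounds the norm of $\cK_r$ by $Cr^\sigma\min\{1,(\Lambda r^2)^{-1/q'}\}$. The sum of these bounds is finite and tends to zero as $\Lambda\to\infty$. Hence $\cK$ is a contraction for large $\Lambda$.
\end{proof}

\begin{corollary}\label{cor}
Let $(\bar v,\bar u)$ be a local solution of $(\mathbf P)$.
\begin{enumerate}
\item[(i)] $\bar v$ is the only state in $\cR$ with control $\bar u$.
\item[(ii)] If $\bar u=0$, then $\bar v\in L^\infty(Q)$.
\item[(iii)] If $\bar u$ vanishes for $t_1<t<t_2$, then $\bar v$ is bounded on $\T\times(t_1+\varepsilon,t_2)$ for every $\varepsilon>0$.
\end{enumerate}
\end{corollary}

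\begin{proof}
If $w\in\cR$ is a second state, then $z=\bar v-w$ solves $z+\cS(\cB(\bar v,z)+\cB(z,w))=0$. Lemma \ref{lin} gives (i).

Now let $\cK z=\cS\cB(\bar v,z)$. Then $(I+\cK)\bar v=h$, where $h=\cS\bar u+\cS f+e^{\nu t\Delta}v_0$. If $\bar u=0$, then $h$ is bounded. Since $I+\cK$ is onto in $L^\infty$ and one-to-one in $L^q$, (ii) follows.

For (iii) we work on $\T\times[0,t_2)$. Let $\gamma(t)$ be Lipschitz, equal to $0$ for $t\le t_1+\varepsilon/2$ and to $1$ for $t\ge t_1+\varepsilon$. Then
\[
(I+\cK)(\gamma\bar v)=\gamma h+\big(\cS\dv\gamma-\gamma\,\cS\dv\big)\Theta(\bar v,\bar v),
\]
where $\gamma$ acts by multiplication. The function $\gamma h$ is bounded, by the smoothing property of the heat semigroup. The commutator has a kernel bounded by $C(|x|+\sqrt t)^{-2}$, and $\|\Theta(\bar v,\bar v)\|_{1,r}\le Cr^3$. So the last term is bounded as well, and we conclude as before.
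\end{proof}

Let $W^{2,1}_{q'}$ be the space of fields $\lambda$ with $\lambda,\nabla^2\lambda,\partial_t\lambda\in L^{q'}(Q)$. For such a field define
\[
\langle\cB'(\bar v)^*\lambda,z\rangle=-\iint_Q\nabla\lambda:\big(\Theta(\bar v,z)+\Theta(z,\bar v)\big),\qquad z\in L^\infty(Q).
\]
For $\alpha=0$ this is $\cB'(\bar v)^*\lambda=-(\nabla\lambda+\nabla\lambda^{\mathsf T})\bar v$. Let $\varrho_\varepsilon\ge0$ be a standard space-time mollifier supported in $\{t>0\}$, and put
\[
\lambda_\varepsilon(x,t)=\iint\varrho_\varepsilon(x',t')\,\lambda(x+x',t+t')\,dx'dt' .
\]

\begin{theorem}\label{pmp}
Let $(\bar v,\bar u)$ be a local solution of $(\mathbf P)$. There is a unique $\bar\lambda\in W^{2,1}_{q'}$ such that, for some $\pi$,
\begin{equation}\label{adj}
\begin{cases}
-\partial_t\bar\lambda-\nu\Delta\bar\lambda+\cB'(\bar v)^*\bar\lambda+\nabla\pi=\nabla_\xi g(\cdot,\bar v),\\
\dv\bar\lambda=0,\qquad\bar\lambda(T)=0 .
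\end{cases}
\end{equation}
It satisfies $|\bar\lambda|\le\kappa$ almost everywhere, and
\begin{equation}\label{compl}
\bar\lambda_\varepsilon\longrightarrow-\kappa\,\frac{d\bar u}{d|\bar u|}\quad\text{in }L^2(|\bar u|)\quad\text{as }\varepsilon\to0 .
\end{equation}
In particular, $\bar u$ vanishes on every relatively open subset of $Q$ on which the essential supremum of $|\bar\lambda|$ is less than $\kappa$.
\end{theorem}

\begin{proof}
Let $\cK$ be the operator of Lemma \ref{lin} on $L^q(Q)$ with $v=w=\bar v$. By (F3), the divergence-free fields in $W^{2,1}_{q'}$ that vanish at $T$ are the fields $\lambda=\cS^*\mu$ with $\mu\in L^{q'}(Q)$. For them
\[
-\partial_t\lambda-\nu\Delta\lambda=P\mu,\qquad\cB'(\bar v)^*\lambda=\cK^*\mu .
\]
Hence $\bar\lambda=\cS^*\bar\mu$ with $\bar\mu=(I+\cK^*)^{-1}\nabla_\xi g(\cdot,\bar v)$ solves \eqref{adj}. Suppose that $\cS^*\mu$ solves the homogeneous problem, and put $\mu_1=-\cK^*\mu$. Then $P\mu_1=P\mu$. Since $\cK^*=\cK^*P$, we get $(I+\cK^*)\mu_1=0$. So $\mu_1=0$ and $\cS^*\mu=0$, which proves uniqueness.

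Let $k$ be a finite measure with $\cS k\in L^q(Q)$, and let $z=(I+\cK)^{-1}\cS k$. This field is divergence free and solves $Lz+\cB(\bar v,z)+\cB(z,\bar v)\simeq k$. By Lemma \ref{grad}(ii), $\cB(z,z)\in L^1(Q)$. Thus
\[
\big(\bar v+\tau z,\ \bar u+\tau k+\tau^2\cB(z,z)\big)
\]
is admissible. Letting $\tau\downarrow0$ and using the convexity of the norm, we obtain
\begin{equation}\label{vi}
\iint_Q\bar\mu\cdot\cS k=\iint_Q\nabla_\xi g(\cdot,\bar v)\cdot z\ge\kappa\big(\|\bar u\|_{\cM}-\|\bar u+k\|_{\cM}\big).
\end{equation}
For $k\in L^\infty(Q)$ this gives $\iint_Q\bar\lambda\cdot k\ge-\kappa\|k\|_1$, that is, $|\bar\lambda|\le\kappa$.

We may also take $k=-\bar u$, because $\cS\bar u=\bar v+\frac12\cK\bar v-\cS f-e^{\nu t\Delta}v_0$ belongs to $L^q(Q)$. Then \eqref{vi} yields
\[
\int_Q\bar\lambda_\varepsilon\cdot d\bar u=\iint_Q\bar\mu\cdot(\varrho_\varepsilon*\cS\bar u)\longrightarrow\iint_Q\bar\mu\cdot\cS\bar u\le-\kappa\|\bar u\|_{\cM}.
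\]
With $n=d\bar u/d|\bar u|$ we have $|\bar\lambda_\varepsilon+\kappa n|^2\le2\kappa(\kappa+\bar\lambda_\varepsilon\cdot n)$. Integration against $|\bar u|$ proves \eqref{compl}, and the last assertion follows.
\end{proof}

\section{Stability of the optimal control problem}

In this section we write $(\mathbf P_{\alpha,\kappa})$ and $\cB_\alpha$ to display the parameters. The case of main interest is $\alpha_n>0$ and $\alpha=0$.

\begin{theorem}\label{stab}
Let $\alpha_n\to\alpha\ge0$ and $\kappa_n\to\kappa>0$, and let $(v_n,u_n)$ be global solutions of $(\mathbf P_{\alpha_n,\kappa_n})$. Then the optimal values converge to that of $(\mathbf P_{\alpha,\kappa})$. Along a subsequence, there is a global solution $(\bar v,\bar u)$ of $(\mathbf P_{\alpha,\kappa})$ such that $u_n\to\bar u$ weakly-$*$, $\|u_n\|_{\cM}\to\|\bar u\|_{\cM}$, and
\[
\sup_{0<r\le1}r^{-\beta}\|v_n-\bar v\|_{q,r}^q\longrightarrow0\qquad\text{for every }\beta\in(0,2).
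\]
\end{theorem}

\begin{proof}
The operators $G$ and $\alpha\partial_iG$ are uniformly bounded on $L^s$, and they depend continuously on $\alpha\ge0$ on trigonometric polynomials. They are therefore strongly continuous in $\alpha$ on $L^s(Q)$ for $s<\infty$. As in Theorem \ref{exist}, along a subsequence $v_n\to\bar v$ almost everywhere and in $L^2(Q)$, and $u_n\to\bar u$ weakly-$*$. The limit is admissible for $(\mathbf P_{\alpha,\kappa})$, and each of the two terms of $J$ is lower semicontinuous along the subsequence.

Let $(w,k)$ be any admissible pair for $(\mathbf P_{\alpha,\kappa})$. Then
\[
\big(w,\ k+\cB_{\alpha_n}(w,w)-\cB_\alpha(w,w)\big)
\]
is admissible for $(\mathbf P_{\alpha_n,\kappa_n})$. Since $w\in L^3(Q)$ and $\nabla w\in L^{3/2}(Q)$, the added control tends to zero in $L^1(Q)$. So the upper limit of the optimal values is at most $J(w,k)$. Hence $(\bar v,\bar u)$ is optimal and both terms of $J$ converge. The argument applies to every subsequence, so the whole sequence of optimal values converges.

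The nonnegative functions $g(\cdot,v_n)$ converge almost everywhere, and their integrals converge to the integral of the limit. They thus converge in $L^1(Q)$. It follows that $|v_n|^q$ is uniformly integrable and $v_n\to\bar v$ in $L^q(Q)$. For $\beta<\beta_1<2$, Theorem \ref{main} gives
\[
\|v_n-\bar v\|_{q,r}^q\le\min\big\{Cr^{\beta_1},\,\|v_n-\bar v\|_q^q\big\}
\]
with $C$ independent of $n$. This proves the last assertion.
\end{proof}

\begin{remark}
For the constrained problem with fixed $\alpha>0$, it is observed in \cite[Section 4]{Giang} that the optimal control vanishes once $\kappa$ exceeds a threshold. For $(\mathbf P)$, suppose that the classical solution of the uncontrolled Navier--Stokes equations becomes unbounded by time $T$. Smooth periodic data with this property are given in \cite[Proposition 3.3]{CCN}. If a local solution of $(\mathbf P_{0,\kappa})$ had $\bar u=0$, its state would be bounded by Corollary \ref{cor}(ii). By Lemma \ref{lin} it would also agree with the classical solution before the blow-up time, which is impossible. So for such data there is no threshold at $\alpha=0$. By Theorem \ref{stab}, for each $\kappa$ the globally optimal controls of $(\mathbf P_{\alpha,\kappa})$ are then nonzero for all sufficiently small $\alpha$.
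\end{remark}

\end{document}
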